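# Edge Recovery in Linear Sketches of Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every graph and every edge $e$, we determine up to polylogarithmic factors how many linear measurements per node are needed to recover $e$. The measurements are over a prime field $\mathbb F_p$ with $p\ge n^3$, and the sketch must work for all multiplicities below $p$ and all namings of the nodes. The answer is a cut parameter $\sigma_e$ that we call solidity. A single sketch, with an exponential-time decoder, attains the bound on all graphs. In the same model, this settles the per-node cost of every exact, naming-invariant query about the underlying simple graph. It also characterizes which of these queries have a linear sketch of dimension $n^{2-\Omega(1)}$ when the measurements are unrestricted.

## 1 Introduction

This paper ties the size of a graph sketch to one cut parameter. Graphs are identified with sets of pairs from $[n]$, and $n$ is large.

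**Definition 1 (Solidity).** *A bipartite graph is $K$-solid if its minimum degree is at least $2K$, and every cut with at least $K$ nodes on each side contains a set of at least $K^2/4$ edges with maximum degree at most $K$. The closure $\mathrm{cl}_K(G)$ is obtained by repeatedly choosing a $K$-solid subgraph and adding all pairs between its two color classes. The solidity $\sigma_e$ of an edge $e\in G$ is the least $\sigma\ge1$ such that $e\notin\mathrm{cl}_K(G-e)$ for all $K\ge\sigma$.*

We show that recovering $e$ takes $\tilde\Theta(\sigma_e)$ measurements per node in the following model.

**Graph Sketches.** The input is a vector $w$ of multiplicities, viewed as elements of a field, and $G$ is its support.

**Definition 2.** *A $(k,g)$-sketch is a possibly random collection of linear forms in $w$. Each node has $k$ forms supported on the pairs containing it, and there are $g$ further unrestricted forms. A node sketch has $g=0$. Let $a_e$ be the vector of coefficients of $w_e$. An edge $e\in G$ is exposed if $a_e\notin\mathrm{span}\{a_f:f\in G-e\}$.*

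Such a sketch can be maintained under insertions and deletions. We do not charge for its random coefficients. If $e$ is not exposed, any change in $w_e$ can be cancelled by changing the other multiplicities in $G$.

**Theorem 1.** *Fix a $(k,g)$-sketch over any field, a graph $G$ and an edge $e\in G$. For a uniformly random permutation $\pi$ of the nodes,*
$$\mathbb P[\pi e\text{ is exposed in }\pi G]=O\left(\frac{k\log^4n}{\sigma_e}+\frac{g\log^8n}{\sigma_e^2}\right).$$

**Theorem 2.** *For every $K$ and prime $p\ge n^3$, there is a node sketch over $\mathbb F_p$ with $k=O(K\log^8n)$ from which an exponential-time decoder finds, with high probability, a graph $H$ with $H\subseteq G\subseteq\mathrm{cl}_K(H)$. In particular, $H$ contains every edge with $\sigma_e\le K$.*

We apply these theorems to two kinds of task.

- A *query* is a non-constant function $\Phi$ on all graphs on $[n]$ such that $\Phi(G)=\Phi(G')$ implies $\Phi(\pi G)=\Phi(\pi G')$. Every nontrivial graph property is a query. An edge is *critical* if $\Phi(G)\ne\Phi(G-e)$.
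- In a *recovery task*, an isomorphism-invariant rule declares some edges of some graphs critical. The goal is to output a subset of $G$ containing all its critical edges.

**Corollary 1.** *Fix a query or recovery task, and let $\sigma$ be the largest solidity of a critical edge. Consider sketches over $\mathbb F_p$, $p\ge n^3$, that succeed with probability $2/3$ on every multigraph with multiplicities below $p$, with unbounded decoding time.*

1. *The best node sketch has $\Omega(\sigma/\log^4n)\le k\le O(\sigma\log^8n)$.*
2. *The best unrestricted sketch has dimension between $\Omega(\sigma^2/\log^8n)$ and $O(n\sigma\log^8n)$. Thus dimension $n^{2-\Omega(1)}$ is possible if and only if $\sigma\le n^{1-\Omega(1)}$.*
3. *If some critical edge of solidity $\sigma$ lies in a graph in which another component is a clique on $\lceil n/2\rceil$ nodes, then the best unrestricted sketch has dimension $\tilde\Theta(n\sigma)$.*

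**Previous Work.** Ahn, Guha and McGregor [1, 2] introduced node sketches that recover edges of small edge connectivity $\lambda_e$. In [3] they reached edges of large effective resistance by comparing resistance with $1/\lambda_e$. Small vertex connectivity can also be exploited [5, 11]. Our question is where this list ends.

Lower bounds are known for particular problems, including matchings [4] and weighted spanners and sparsifiers [8, 9]. There are also algorithmic meta-theorems [16] and dichotomies for subgraph finding [18]. We know of no earlier bound that is nearly tight for every graph. The range of multiplicities matters here. Under a promise that $w$ is Boolean, the sketch of Kapralov et al. [13] recovers all edges of large effective resistance, and Corollary 1 does not apply.

Solidity is related to rigidity. Villányi [19] proved that $d(d+1)$-connected graphs are rigid in $\mathbb R^d$, and Garamvölgyi [10] proved analogues for other symmetric matroid families. Krivelevich, Lew and Michaeli [15] derived rigidity from partitions into pairwise connected classes. Theorem 1 requires no symmetry or genericity of the vectors $a_e$.

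## 2 Solidity vs. Linear Dependence

We call $\pi v$ the *label* of node $v$. The proof first regularizes the sketch so that a few random labels behave like all labels. It then shows that a solid graph with one label per node can imitate a sample of its nodes in which each node carries many labels.

A quantity is *negligible* if it is $O(n^{-c})$, where $c$ can be made arbitrarily large by adjusting the constants in our parameters. *With high probability* (w.h.p.) means with negligible failure probability. We write $\Gamma(u)$ for the neighborhood of $u$.

### 2.1 Two Sampling Lemmas

The first lemma samples nodes in rounds, as in [7].

**Lemma 1.** *Let $S$ be $K$-solid with color classes $A,B$, and let $\rho=\Theta(K^{-1}\log n)$ be at most $1$. Choose independent uniform subsets of $A$ and $B$ of sizes $\lceil\rho|A|\rceil$ and $\lceil\rho|B|\rceil$. W.h.p., their union induces a connected graph and contains a neighbor of every node.*

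*Proof.* The property passes to supersets, and $|A|,|B|\ge2K$. By a Chernoff bound, it suffices to sample nodes independently at total rate at most $\rho/2$. A first round at rate $\Theta(K^{-1}\log n)$ gives every node a sampled neighbor w.h.p. Later rounds have rate $\theta=40/K$ and cannot create components.

Suppose the sample has several components, and fix one. Its neighbors and the neighbors of the other components form two sets of size at least $2K$ that cover $S$. So there is a cut with one side in each set and at least $K$ nodes per side. Sampling both ends of a cut edge merges our component with another.

Take $M\ge K^2/4$ cut edges of maximum degree at most $K$. The number sampled has mean $\theta^2M$ and variance at most $\theta^2M+2K\theta^3M$. By Chebyshev's inequality, it is positive with probability at least $1/2$. The number of components minus one therefore shrinks by a factor $3/4$ in expectation, and $O(\log n)$ rounds suffice. □

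The second lemma adapts the rank-decay argument for sampling in polymatroids [6].

**Lemma 2.** *Let $\Lambda(u,\alpha)$, for $u\in A$ and $\alpha\in\Omega$, be subspaces of a space $N$, where $|A|\le|\Omega|$. Let $m,t\le|A|/2$. Suppose that independent uniform subsets $A_1\subseteq A$ and $X\subseteq\Omega$ of sizes $m,t$ satisfy $\sum_{u\in A_1,\alpha\in X}\Lambda(u,\alpha)=N$ with probability $1-\delta$. Then a uniform injection $\pi:A\to\Omega$ satisfies $\sum_u\Lambda(u,\pi u)=N$ except with probability at most*
$$\left(\delta+e^{-\lfloor|A|/2\rfloor/(mt)}\right)\dim N.$$

*Proof.* Order both sets randomly and set $\pi u_i=\alpha_i$. Let $d_i$ be the codimension of $\sum_{j\le i}\Lambda(u_j,\alpha_j)$. For $i\le|A|/2$, consider the next $m$ nodes and the next $t$ labels. Given the first $i$ steps, each of the $mt$ pairs they form is distributed as $(u_{i+1},\alpha_{i+1})$. When these pairs span $N$, their individual reductions in codimension sum to at least $d_i$. Hence
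$$mt\,\mathbb E[d_i-d_{i+1}]\ge\mathbb E[d_i]-\delta\dim N.$$
Iterate and apply Markov's inequality. □

The bound is affine in $\delta$, so we may apply it conditionally and then average.

### 2.2 Regularizing a Sketch

Fix the coefficients of the sketch. We may assume $k\le n$ and $g\le n^2$. Fix also a partition of the labels into halves $\Omega_1,\Omega_2$, whose sizes differ by at most one.

A *model* consists of finite-dimensional spaces $P_\alpha$ for $\alpha\in\Omega_1$, $Q_\beta$ for $\beta\in\Omega_2$, and $Z$ with $\dim Z=g$. Each has a linear map to the space containing the $a_e$. The model *keeps* some pairs of $\Omega_1\times\Omega_2$. A kept pair has vectors $x_{\alpha\beta}\in P_\alpha$, $y_{\alpha\beta}\in Q_\beta$ and $z_{\alpha\beta}\in Z$ whose images sum to $a_{\alpha\beta}$. For a discarded pair, all three vectors are zero. The sketch itself gives a model that keeps every pair.

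For sequences $X$ in $\Omega_1$ and $Y$ in $\Omega_2$, define
$$V(X,Y)=Z\oplus\bigoplus_{\alpha\in X}P_\alpha\oplus\bigoplus_{\beta\in Y}Q_\beta,$$
with separate copies for repeated labels. Each position of the array $X\times Y$ has a vector $b_{\alpha\beta}=x_{\alpha\beta}+y_{\alpha\beta}+z_{\alpha\beta}$. Let $C(X,Y)$ be the quotient of $V(X,Y)$ by these vectors, and let $C=C(\Omega_1,\Omega_2)$.

Call $Y$ *spanning* if $\{x_{\alpha\beta}:\beta\in Y\}$ spans $P_\alpha$ for every $\alpha\in\Omega_1$, and define spanning $X$ symmetrically. If both are spanning, the natural maps from $C(X,Y)$ to $C$, and to $C(X',Y')$ for any extensions $X',Y'$, are onto. This is because the new relations express each new summand in terms of the old ones.

Call $(X,Y)$ *full* if both are spanning and $C(X,Y)\to C$ is an isomorphism. Factoring this isomorphism through surjections shows that fullness survives adding labels and removing repetitions.

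Let $h\ge1$, $r=\Theta(h\log n)$ and $t=\Theta(r\log n)$ be integers with $t\le n/4$. For a model, let

- $\bar k$ be the average of $\dim P_\alpha$ plus the average of $\dim Q_\beta$;
- $\eta$ be the fraction of discarded pairs;
- $\gamma$ be the expected dimension of the image of $V(T,\emptyset)$ in $C$, where $T$ consists of $r$ independent uniform labels from $\Omega_1$.

Define
$$\Psi=\bar k+h\eta+\frac{g-\gamma}{2r}.$$
Since $\gamma\le g+r\bar k$, we have $\Psi\ge\bar k/2+h\eta$. All values of $\Psi$ have a common denominator, so some model minimizes $\Psi$. Fix such a model.

**Lemma 3.** *We have $\eta\le2k/h+g/h^2$. Every $P_\alpha$ and $Q_\beta$ has dimension at most $2h$. W.h.p., $r$ independent uniform labels from either half are spanning.*

*Proof.* The original sketch has $\Psi\le2k+g/(2r)$, which gives the first claim.

Let $P'\subseteq P_\alpha$ have codimension $c$, and let $\mu$ be the fraction of $\beta$ with $x_{\alpha\beta}\notin P'$. Replace $P_\alpha$ by $P'$ and discard those pairs. This lowers $\bar k$ by $c/|\Omega_1|$ and raises $\eta$ by $\mu/|\Omega_1|$. The new quotient maps naturally to $C$. So the dimension defining $\gamma$ falls by at most $c$, and only when $\alpha\in T$. Thus $\gamma$ falls by at most $cr/|\Omega_1|$, and minimality gives $\mu\ge c/(2h)$. The same holds for $Q_\beta$.

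Taking $P'=0$ bounds the dimensions. Moreover, each random label shrinks the expected codimension of the current span by a factor $1-1/(2h)$. A union bound over the $n$ spaces finishes the proof. □

All dimensions from now on are polynomial in $n$, so negligible events contribute negligibly to expectations.

**Lemma 4.** *Independent uniform subsets of $\Omega_1$ and $\Omega_2$ of sizes at least $t$ are full w.h.p.*

*Proof.* It suffices to consider sequences of $t$ independent labels. The idea is that if $\dim C(X,Y)$ decayed slowly, we could build a better model.

Let $X,Y$ be spanning sequences of length $j\le t$. Put $C_0=C(X,Y)$ and write $[\cdot]$ for classes in $C_0$. Define
$$P'_\alpha=\mathrm{span}\{(x_{\alpha\beta},[y_{\alpha\beta}+z_{\alpha\beta}]):\beta\in Y\}\subseteq P_\alpha\oplus C_0,$$
and define $Q'_\beta$ symmetrically. Writing $X\alpha$ for $X$ with $\alpha$ appended, we have $C(X\alpha,Y)=(P_\alpha\oplus C_0)/P'_\alpha$. Therefore
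$$\dim P'_\alpha-\dim P_\alpha=\dim C_0-\dim C(X\alpha,Y).$$
Let $\Delta_1$ be the average of this quantity over $\alpha$, and let $\Delta_2$ be its analogue for $\beta$.

Call a position of an array *free* if its vector is outside the span of the vectors at all other positions. Let $\nu$ be the fraction of pairs $(\alpha,\beta)$ for which the new corner of $X\alpha\times Y\beta$ is free. Discard those pairs. For any other kept pair, $b_{\alpha\beta}$ is a combination of the rest of its row and column, modulo the vectors of $X\times Y$. Hence there are
$$(x_{\alpha\beta},c_1)\in P'_\alpha,\qquad(y_{\alpha\beta},c_2)\in Q'_\beta,\qquad c_1+c_2=[z_{\alpha\beta}].$$
These vectors and $z_{\alpha\beta}$ define a new model, whose maps factor through the first coordinates.

Map each $P'_\alpha$ and $Q'_\beta$ to $C_0$ by minus the second coordinate, and map $Z$ by $z\mapsto[z]$. This kills all new position vectors, so it factors through the new quotient. Suppose $T$ is spanning in the old model. Then the image of $Z\oplus\bigoplus_{\alpha\in T}P'_\alpha$ contains $[Z]$ and every $[Q_\beta]$ with $\beta\in Y$. These generate $C_0$, because $Y$ is spanning.

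So the new $\gamma$ is at least $\dim C_0$, up to a negligible error, while the old one is at most $\dim C$. Suppressing negligible errors from here on, minimality gives
$$\dim C_0-\dim C\le2r(\Delta_1+\Delta_2+h\nu).\tag{1}$$

Now take $X,Y$ random with $j\ge2r$, and put $f_j=\mathbb E[\dim C(X,Y)]-\dim C$. By surjectivity, $\mathbb E[\Delta_1]$ and $\mathbb E[\Delta_2]$ are at most $f_j-f_{j+1}$.

To bound $\nu$, append the row $\alpha$ to $X\times Y\beta$. This adds $\dim P_\alpha$ dimensions. W.h.p., the first $r$ positions of the row raise the rank by at least as much. Each later free position raises it by one more. By symmetry, every position is free with probability $\mathbb E[\nu]$, so
$$(j+1-r)\,\mathbb E[\nu]\le\mathbb E[\dim C(X,Y\beta)-\dim C(X\alpha,Y\beta)]\le f_j-f_{j+1}.$$
Since $r\ge h$, inequality (1) yields $f_j\le6r(f_j-f_{j+1})$. Thus $f_t$ is negligible. For spanning sequences, $\dim C(X,Y)-\dim C$ is a nonnegative integer, and it vanishes exactly when they are full. □

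### 2.3 Solid Graphs Span

Set $h=\lfloor c_0K/\log^4n\rfloor$ for a small constant $c_0$, and assume $h\ge1$. Then $\rho t=O(c_0/\log n)$, so the exponential term in Lemma 2 is negligible in both applications below.

**Lemma 5.** *Let $S$ be $K$-solid with color classes $A_0,B_0$. W.h.p., whenever $u\in A_0$, $v\in B_0$ and $(\pi u,\pi v)$ is a kept pair, $a_{\pi u,\pi v}$ is spanned by the vectors $a_f$ of the kept edges $f\in\pi S$.*

*Proof.* Let $A=A_0\cap\pi^{-1}\Omega_1$ and $B=B_0\cap\pi^{-1}\Omega_2$. W.h.p., each contains a third of its class, and every node of $A$ has at least $K/2$ neighbors in $B$. Given $\pi^{-1}\Omega_1$, the maps $\pi|_A$ and $\pi|_B$ are independent uniform injections.

Choose uniform subsets $A_1\subseteq A$ and $B_1\subseteq B$ of sizes $\lceil\rho|A_0|\rceil$ and $\lceil\rho|B_0|\rceil$. By symmetry they are independent uniform subsets of $A_0$ and $B_0$, so Lemma 1 applies.

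Call a coefficient vector $(c_v)_{v\in B}$ *$\alpha$-balanced* if $\sum_vc_vx_{\alpha,\pi v}=0$. Its *load* is $\sum_vc_vb_{\alpha,\pi v}$, which lies in $V(\emptyset,\pi B)$.

*Step 1. W.h.p., for every $\alpha$, every $\alpha$-balanced vector is a sum of $\alpha$-balanced vectors $c^u$, $u\in A_1$, with $c^u$ supported on $\Gamma(u)$.*

Fix $\alpha$ and $A_1$. Let $N_\alpha$ be the space of tuples in $P_\alpha^{A_1}$ that sum to zero. Let $\Lambda(v,\beta)$ be spanned by the tuples with $x_{\alpha\beta}$ at one neighbor of $v$, its negative at another, and zero elsewhere. If $A_1\cup B_1$ is connected and $Y$ is spanning, these spaces sum to $N_\alpha$ over $B_1\times Y$. Lemma 2 then gives $\sum_{v\in B}\Lambda(v,\pi v)=N_\alpha$ w.h.p., simultaneously for all $\alpha$.

Given a balanced $c$, assign each $c_v$ to a neighbor of $v$ in $A_1$. The resulting imbalances form a tuple in $N_\alpha$. Moving part of $c_v$ between neighbors changes this tuple by an arbitrary element of $\Lambda(v,\pi v)$. So all imbalances can be removed.

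*Step 2. Let $N$ be the kernel of $V(\emptyset,\pi B)\to C$. W.h.p., $N$ lies in the span of the vectors $b_{\pi u,\pi v}$ with $uv\in S$, $u\in A$, $v\in B$.*

Every load lies in $N$. Let $\Lambda'(u,\alpha)$ consist of the loads of $\alpha$-balanced vectors supported on $\Gamma(u)$. Take a uniform $t$-subset $X\subseteq\Omega_1$. By Lemma 4, w.h.p. $N$ is also the kernel of $V(\emptyset,\pi B)\to C(X,\pi B)$. That kernel is spanned by the loads of $\alpha$-balanced vectors with $\alpha\in X$.

By Step 1, the spaces $\Lambda'(u,\alpha)$ therefore sum to $N$ over $A_1\times X$. Applying Lemma 2 conditionally on $\pi|_B$ gives $\sum_{u\in A}\Lambda'(u,\pi u)=N$ w.h.p., as required.

*Step 3.* Let $u\in A$ and $v\in B$. W.h.p. the labels of $\Gamma(u)\cap B$ are spanning. Subtracting a combination of the edges at $u$ from $b_{\pi u,\pi v}$ then cancels its $P_{\pi u}$ component. What remains is a load, which Step 2 covers. Finally, the maps of the model send $b_{\alpha\beta}$ to $a_{\alpha\beta}$ for kept pairs, and to zero otherwise. □

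*Proof of Theorem 1.* Assume $k+g\ge1$, since otherwise nothing is exposed. Let $K=\sigma_e-1$. If $h=0$, the bound is trivial. Otherwise $e$ is obtained from $G-e$ by a fixed sequence of at most $n^2$ completions of $K$-solid subgraphs.

Apply Lemma 5 to each subgraph, with its color classes in both orders. By induction, w.h.p. every kept pair of $\pi\,\mathrm{cl}_K(G-e)$ is spanned by $\pi(G-e)$. So the probability that $\pi e$ is exposed and joins $\Omega_1$ to $\Omega_2$ is at most $\eta$ plus a negligible term.

Now average over a uniform choice of the halves, independent of $\pi$. Each pair is separated with probability at least $1/2$, so Lemma 3 gives the bound. □

### 2.4 Two Examples

The tight example of [3] is built on a chain of layers with consecutive layers completely joined. Take an even number of layers, at least four, of $m\ge2$ nodes each, and let $e$ join the first layer to the last. The chain is $K$-solid for $K=\lfloor m/2\rfloor$. Indeed, if a cut separates the majorities of two consecutive layers, it contains a $K\times K$ biclique. Otherwise every node on the minority side has $K$ neighbors across the cut. Degrees in the chain are at most $2m$, so $\sigma_e=\Theta(m)$.

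Solidity can also be constant when connectivity is large and resistance is small. Take nodes $s,t,v_1,\dots,v_m$. For each $i$, add an $m$-clique through $s,v_i$ and another through $v_i,t$, otherwise disjoint. Then add $e=st$. Every edge has $\Omega(m)$ internally disjoint paths between its ends and effective resistance $O(1/m)$. However, a $K$-solid graph is 3-connected for $K\ge9$, and every 3-connected subgraph of $G-e$ lies in one clique. Hence $\sigma_e\le9$, and Theorem 2 recovers $e$ with polylogarithmically many measurements per node.

## 3 Edge Recovery

We first choose vectors whose dependencies are all explained by solid subgraphs. We then sketch a basis of those vectors that occur in the input.

### 3.1 Rigidity Vectors

Partition the nodes into sets $L,R$. Let $D=3K+8K\lceil2\log_2n\rceil$, and give each node a vector $\xi_v$ of $D$ indeterminates over $\mathbb F_p$. For $u\in L$ and $v\in R$, let $m_{uv}$ have $\xi_v$ in block $u$, $\xi_u$ in block $v$, and zero elsewhere. These are the bipartite rigidity vectors of Kalai, Nevo and Novik [12]. The minimal-set argument below follows the method of Mader [17].

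**Lemma 6.** *If $H\subseteq L\times R$, $e\in L\times R$ and $m_e\in\mathrm{span}\{m_f:f\in H\}$, then $e\in\mathrm{cl}_K(H)$.*

*Proof.* Solid graphs are connected, so $\mathrm{cl}_K(H)\subseteq L\times R$. We may therefore assume $H=\mathrm{cl}_K(H)$. Suppose $e\notin H$. Among dependencies $\omega$ on $H+e$ with $\omega_e\ne0$, choose one whose support $J$ has the fewest nodes.

At each node $u$ we have $\sum_v\omega_{uv}\xi_v=0$. So $J$ has minimum degree above $D$, and every node set $I$ satisfies
$$\sum_{u\in L,\,v\in R}(\mathbf 1_I(u)-\mathbf 1_I(v))\,\omega_{uv}\,\xi_u\otimes\xi_v=0.\tag{2}$$
Write $\partial I$ for the nodes outside $I$ that have a $J$-neighbor in $I$. We need two facts.

(a) *If $|\partial I|\le3K$, each $z\in\partial I$ has more than $D-3K$ neighbors in $I$.* Say $z\in R$. In (2), reduce the first factor modulo the vectors of $\partial I\cap L$. To the second, apply a functional that is $1$ on $\xi_z$ and $0$ on the other vectors of $\partial I\cap R$. We obtain a nontrivial dependency among the vectors of $\partial I\cap L$ and those of the neighbors of $z$ in $I$. It must involve more than $D$ vectors.

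(b) *Let $F\subseteq L\times R$ have at most $K^2$ edges and maximum degree at most $K$. The tensors $\xi_u\otimes\xi_v$, $uv\in F$, are independent, even after both factors are reduced modulo the vectors of at most $3K$ nodes not met by $F$.* The reduced vectors are generic in dimension at least $D-3K$, so one independent specialization suffices. Hash the nodes randomly to $[8K]$. An edge shares its ordered pair of hash values with another edge with probability at most $1/4+1/64$. Hence there are $\lceil2\log_2n\rceil$ hash functions such that each edge is alone under one of them. Specialize each vector to the concatenated indicators of its hash values. Each tensor then has a coordinate where it alone is nonzero.

Choose an inclusion-minimal nonempty set $I$ of nodes of $J$ that avoids the ends of $e$ and has $|\partial I|\le2K$. The set of all nodes except those ends is a candidate. Let $S\subseteq H$ consist of the edges of $J$ meeting $I$. By (a) and the degree bound, every node of $S$ has at least $8K$ neighbors in $I$.

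We claim that $S$ is $K$-solid. Consider a cut $(X,Y)$ with at least $K$ nodes per side, and a maximal set $F$ of cut edges with degrees at most $K$. Suppose $|F|<K^2/4$. The set $U$ of nodes of degree $K$ in $F$ has size below $K/2$, and every cut edge avoiding $U$ belongs to $F$.

Put $I_X=(I\cap X)\setminus U$ and $I_Y=(I\cap Y)\setminus U$. A node of $X\setminus U$ has fewer than $2K$ neighbors in $U\cup Y$, so $I_X$ is nonempty. Likewise $I_Y$ is nonempty.

Apply (2) to $I_X$ and reduce modulo the vectors of $U\cup\partial I$. Only edges between $I_X$ and $I_Y$ remain, so by (b) there are none. Thus $\partial I_X\subseteq U\cup\partial I$. A node of $Y\setminus U$ has fewer than $K$ neighbors in $I_X$, so by (a) it has none. Hence
$$\partial I_X\subseteq U\cup(X\cap\partial I).$$
By symmetry we may assume $|X\cap\partial I|\le K$. Then $I_X$ contradicts the minimality of $I$, which proves the claim.

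So $H$ contains the complete bipartite graph on the nodes of $S$. The set $I$ meets both color classes, so each class has more than $D$ nodes. Take $v\in I$ and write $\xi_v=\sum_{i=1}^D\lambda_i\xi_{v_i}$, using other nodes of its class in $S$. For each neighbor $u$ of $v$, add $\lambda_i\omega_{vu}$ to $\omega_{v_iu}$ for all $i$, and set $\omega_{vu}$ to zero. Every node equation still holds, and $\omega_e$ is unchanged. The support loses $v$ and gains no node, a contradiction. □

### 3.2 Recovering a Basis

**Lemma 7.** *Let $m_e$ be known vectors over $\mathbb F_p$, $p\ge n^3$, indexed by the pairs from $[n]$. There is a random family of $O(\log^6n)$ coefficient vectors $c$ such that, for every $w$, the sums $\sum_ec_ew_em_e$ determine w.h.p. a subset of the support $G$ whose vectors span those of $G$.*

*Proof.* Let $\ell=\lceil\log_2(4n^2)\rceil$ and $\epsilon=1/(16\ell)$. Write $\langle X\rangle$ for the span of the vectors of a set $X$ of pairs. Each stage of decoding uses fresh coefficient vectors, all drawn in advance.

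*Finding a description.* Fix a subspace $W$. A *description* of $w$ is a set $X$ of pairs together with a vector $z$. Its *cost* is $|X|+\epsilon|\mathrm{supp}\,z|$. Its *defect* is the dimension of $\langle\mathrm{supp}(w-z)\rangle$ modulo $W+\langle X\rangle$. Let $\kappa$ be the least cost of a description with defect zero.

For uniform $c$, a description of defect $\delta$ passes the test
$$\sum_ec_e(w_e-z_e)m_e\in W+\langle X\rangle$$
with probability $p^{-\delta}$. There are at most $p^{3\kappa/\epsilon}$ descriptions of cost at most $\kappa$. Perform $6/\epsilon^2$ tests and take the cheapest description that passes them all. Its cost is at most $\kappa$. A defect above $\epsilon\kappa$ is at least $(1+\epsilon\kappa)/2$, so by a union bound the chosen defect is at most $\epsilon\kappa$, except with probability $p^{-3/\epsilon^2}$.

Replace $w$ by $w-z$ and $W$ by $W+\langle X\rangle$. The new optimal cost is at most the defect. After $\ell$ repetitions the defect is zero. Combining the descriptions gives one of defect zero and cost at most $\kappa/(1-\epsilon)$ for the original $w$ and $W$. In that description, $w_e=z_e$ whenever $m_e\notin W+\langle X\rangle$.

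*Making progress.* Let $W$ be the span of the edges found so far. Write $\mathrm{rk}$ for rank modulo $W$, and suppose $d=\mathrm{rk}(G)\ge1$. Repeatedly sample the pairs at rate $1/2$, giving $G=G_0\supseteq\dots\supseteq G_\ell$. For each $j<\ell$, find a description of $w$ restricted to the $j$-th sample, and let $\kappa_j$ be the optimal cost. This reveals edges of $G_j$ of rank at least $\mathrm{rk}(G_j)-\kappa_j/(1-\epsilon)$.

In expectation, at most $d$ edges of $G_j$ lie outside $W+\langle G_{j+1}\rangle$. This is the sampling argument of Karger, Klein and Tarjan [14]: in a scan of $G_j$, each edge not yet spanned is retained with probability $1/2$, and at most $d$ such edges are retained. Hence
$$\mathbb E[\kappa_j]\le\mathbb E[\mathrm{rk}(G_{j+1})]+\epsilon d.$$
The expected ranks revealed at the $\ell$ levels therefore sum to at least
$$d-\mathbb E[\mathrm{rk}(G_\ell)]-4\epsilon\ell d\ge d/2.$$
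So a round shrinks $d$ by a factor $1-1/(2\ell)$ in expectation, apart from the negligible failures above. After $O(\ell^2)$ rounds, $d=0$ w.h.p. Each round uses $O(\ell^4)$ coefficient vectors. □

*Proof of Theorem 2.* Group the pairs by the first bit in which the names of their ends differ. Each of the $\lceil\log_2n\rceil$ groups is bipartite. Give each group rigidity vectors in its own coordinates, and substitute uniform elements of $\mathbb F_p$ for the indeterminates. By the Schwartz–Zippel lemma, the rank of $G$ is preserved with probability at least $1-1/n$.

Apply Lemma 7. The resulting $H$ has this rank after substitution, so it also spans $G$ before substitution. Lemma 6, applied in each group, gives $G\subseteq\mathrm{cl}_K(H)$. Each sum in Lemma 7 takes $O(D\log n)$ measurements per node, for a total of $O(K\log^8n)$. Finally, an edge $e\in G\setminus H$ lies in $\mathrm{cl}_K(G-e)$, so $\sigma_e>K$. □

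### 3.3 Optimality for Queries and Recovery Tasks

*Proof of Corollary 1.* For the upper bounds, use Theorem 2 with $K=\sigma$. The graph $H$ solves a recovery task directly. For a query, add the edges of $G\setminus H$ to $H$ one at a time. Each has solidity above $\sigma$ when added, so $\Phi(H)=\Phi(G)$.

For the lower bounds, take a critical edge $e\in G$ of solidity $\sigma$. Choose a random permutation $\pi$, uniform multiplicities in $\mathbb F_p$ on $\pi(G-e)$, and a uniform bit as the multiplicity of $\pi e$. With probability at least $1-1/n$, no multiplicity on $\pi(G-e)$ is zero. In that case a correct answer and $\pi$ determine the bit. If $\pi e$ is not exposed, the measurements are independent of the bit. So $\pi e$ must be exposed with probability at least $1/4$, and Theorem 1 gives parts 1 and 2.

For part 3 we reduce to node sketches through a set of anchor nodes; an anchor set is also used for unrestricted sketches in [8]. Let the sketch have dimension $g$, and let $W$ be the node set of the clique. Fix $T\subseteq W$ of size $k=\lfloor c\sigma/\log^4n\rfloor$, with $c$ a small constant.

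The set $W\setminus T$ contains $\Omega(n/(k+2))$ disjoint cliques on $k+2$ nodes. By symmetry under $\pi$, the clique on $T\cup e$ has expected rank $O(g(k+2)/n)$ modulo the clique on $W\setminus T$. By symmetry among its edges, $e$ is spanned by the other edges of these two cliques except with probability $O(g/(n(k+1)))$.

Condition on $\pi|_W$. For each pair $\alpha\beta$ of remaining labels that is spanned in this way, write
$$a_{\alpha\beta}\equiv x_{\alpha\beta}+x_{\beta\alpha}$$
modulo the clique on $\pi W$, where $x_{\alpha\beta}$ lies in the span of the $k$ pairs joining $\alpha$ to $\pi T$. Give all other pairs zero vectors. Placing the two summands in separate blocks defines a $(k,0)$-sketch on the remaining labels. Its dependencies among spanned pairs are dependencies of the original sketch modulo the clique.

Removing the clique does not change $\sigma_e$, because solid graphs are connected. Theorem 1 now bounds the original exposure probability by $O(c)+O(g/(n(k+1)))$. Hence $g=\Omega(n\sigma/\log^4n)$. □

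## 4 Conclusions

When multiplicities range over the whole field, solidity determines the cost of node sketches up to polylogarithmic factors. For unrestricted sketches it only places the dimension between $\tilde\Omega(\sigma^2)$ and $\tilde O(n\sigma)$, and locating every query in this range requires a finer parameter. It also remains open whether Theorem 2 can be achieved with polynomial-time decoding, and what replaces solidity when the input is promised to be simple.
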